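\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ua}{\underline{a}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{Separating Output Consensus from Parameter Consensus for Interpolating Deep Networks on Large Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Fainman and Vlaski suggested that agents training over-parameterized networks should agree on outputs rather than on parameters. We prove a separation between the two, in terms of convergence rates that are uniform in the number of agents. The setting is least-squares interpolation with a constant step-size, from an initialization with full-rank Jacobian and sufficiently small residual. Graphs have bounded degree, and every label is held within a bounded distance of every agent. Penalizing output differences on shared unlabeled inputs then converges linearly on graphs of subexponential growth. Classical diffusion, with lazy weights and a common initialization, has mean error $O(1/i)$ after $i$ iterations, whatever the spectral gap. This exponent is optimal among local methods with bounded iterates that move their centroid along the average gradient and drive the parameters to agreement. For deep tanh networks wider than the sample size, and almost all initializations and labels, no such method has a summable error bound on rings. The class includes EXTRA, Exact diffusion and gradient tracking. A polynomial lower bound persists for a family of IID mini-batch distributions. Deep-relative-trust diffusion, started from distinct parameterizations, also has no uniform linear rate.
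\end{abstract}

\section{Introduction}
Let $K$ agents sit on the nodes of a connected graph and train copies of one network $f(x;w)$, with $L$ layers and parameters $w=\col\{w^{(p)}\}_{p=1}^L\in\mathbb{R}^M$. For inputs $x_1,\dots,x_n$ with labels $y\in\mathbb{R}^n$, write $F(w)\triangleq\col\{f(x_j;w)\}_{j=1}^n$. Agent $k$ has the risk
\begin{equation}
J_k(w)=\tfrac12\,(F(w)-y)^\top P_k\,(F(w)-y).
\end{equation}
The diagonal matrix $P_k$ has entries in $[0,1]$ and records how often the agent sees each example. A zero entry means that it lacks the label. For an over-parameterized network the solution set $\M\triangleq\{w:F(w)=y\}$ is typically a manifold. We measure progress by the mean error on all examples,
\begin{equation}
e_i\triangleq\frac1K\sum_{k=1}^K\|r_{k,i}\|,\qquad r_{k,i}\triangleq F(w_{k,i})-y,
\end{equation}
and call a bound on $e_i$ \emph{size-free} if it does not depend on $K$.

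Given a combination matrix $A=[a_{\ell k}]$, the diffusion algorithm~\cite{sayed} is
\begin{subequations}\label{eq:diff}
\begin{align}
\psi_{k,i+1}&=w_{k,i}-\mu\nabla J_k(w_{k,i}),\\
w_{k,i+1}&=\textstyle\sum_{\ell}a_{\ell k}\psi_{\ell,i+1}.
\end{align}
\end{subequations}
Like EXTRA~\cite{extra}, Exact diffusion~\cite{exact}, NEXT~\cite{next} and DIGing~\cite{diging}, it makes all agents select the same point of $\M$. Li, Fainman and Vlaski~\cite{drt} questioned this requirement, since different points of $\M$ give the same outputs. They formulated a penalty on output differences and replaced it by a surrogate based on deep relative trust (DRT)~\cite{bernstein}. The resulting DRT diffusion improved accuracy on sparse graphs in their experiments. Outputs are also exchanged in distillation methods~\cite{anil,bistritz,taya}. Taya \emph{et al.}~\cite{taya} likewise report an advantage on weakly connected graphs, and analyze an idealized recursion on functions. To our knowledge, none of these works proves a rate for output consensus that parameter consensus cannot match.

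For convex risks, rates that do not involve the spectral gap of $A$ are known~\cite{vogels}. The recent non-convex bounds of Takezawa, Koloskova and Stich~\cite{takezawa} still contain the gap, and they point out that their gap-free bound for identical risks relies on convexity. The linear rate for over-parameterized models in~\cite{wu} uses a step-size that shrinks with the gap. The standard lower bounds~\cite{scaman,lu} place the necessary data far apart, so they do not apply when every agent has all labels nearby.

We show that even in this favorable case, agreeing on parameters has a cost. Under the assumptions of Section~\ref{sec:analysis}, which include a sufficiently small initial residual, we prove the following.
\begin{itemize}
\item Output consensus has a size-free linear rate on graphs of subexponential growth (Theorem~\ref{thm:out}).
\item Diffusion from a common initialization has the size-free rate $O(1/i)$ on graphs of bounded degree (Theorem~\ref{thm:diff}).
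\item For generic deep tanh networks, no parameter-consensus method (Definition~\ref{def:pc}) with bounded iterates has a summable size-free rate on rings (Theorems~\ref{thm:barrier} and~\ref{thm:generic}). This holds although all agents start at the same point and each could solve the problem alone.
\item For the same networks, a polynomial lower bound holds over a family of IID mini-batch distributions (Theorem~\ref{thm:iid}).
\item DRT diffusion has no size-free linear rate when agents start from distinct parameterizations (Theorem~\ref{thm:drt}).
\end{itemize}
The cause is that $\M$ is curved. Distant regions of the graph settle at different points of $\M$, which leaves the centroid outside $\M$. Only gradients move the centroid, and gradients are small when errors are small. A fixed amount of error must therefore be incurred after the regions have started to mix.

\section{Output Diffusion and Parameter Consensus}
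Assume that the inputs, but not the labels, are known to all agents. We use the output penalty of~\cite[Eq.~(7)]{drt} without its normalization:
\begin{equation}
\sum_kJ_k(w_k)+\frac14\sum_{k,\ell}a_{\ell k}\|F(w_k)-F(w_\ell)\|^2 .
\end{equation}
Gradient descent on this cost gives \emph{output diffusion},
\begin{multline}\label{eq:out}
w_{k,i+1}=w_{k,i}-\mu\nabla J_k(w_{k,i})\\
-\mu\,DF(w_{k,i})^\top\sum_\ell a_{\ell k}\big(F(w_{k,i})-F(w_{\ell,i})\big),
\end{multline}
where $DF$ is the Jacobian. In each iteration an agent makes one forward and one backward pass over the inputs and transmits $n$ numbers. The recursion is a form of distillation, and we do not claim it as new.

We compare \eqref{eq:out} with a whole class of methods. Let $g_{k,i}\triangleq\nabla J_k(w_{k,i})$, and let $w_{c,i}\triangleq\frac1K\sum_kw_{k,i}$ be the centroid.

\begin{definition}[Parameter-consensus method]\label{def:pc}
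Such a method starts all agents at one point $w_0$ and satisfies the following, with $\mu>0$ and $\tau\in\mathbb{N}$ independent of $K$.
\begin{itemize}
\item[(P1)] If all agents within $\tau i$ hops of $k$ use the same matrix $P$, then $w_{k,i}$ is the $i$-th iterate of gradient descent for $P$ with step-size $\mu$.
\item[(P2)] $w_{c,i+1}=w_{c,i}-\frac{\mu}{K}\sum_kg_{k,i}$.
\item[(P3)] If $g_{k,i}\to0$ for all $k$, then $w_{k,i}-w_{c,i}\to0$ for all $k$.
\end{itemize}
\end{definition}

The definition allows memory, time-varying weights and nonlinear mixing. Throughout, we impose the following condition on $A$. It holds for lazy Metropolis weights on connected graphs of bounded degree.

\begin{assumption}[Combination matrix]\label{as:graph}
The matrix $A$ is symmetric and doubly stochastic, and its graph is connected. For some $\ua>0$, we have $A\succeq\ua I$ and every nonzero entry is at least $\ua$.
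\end{assumption}

\begin{lemma}[Standard methods]\label{lem:class}
Diffusion, EXTRA, Exact diffusion, DIGing and NEXT with linearized surrogates, run with a constant step-size, satisfy (P1)--(P3).
\end{lemma}
\begin{proof}
Stack the iterates in $\W_i$ and the gradients in $g_i$, let $A$ act blockwise, and put $\bar A=(I+A)/2$. The last four methods have the form
\[
\W_{i+1}=U_1\W_i-U_2\W_{i-1}-\mu U_3(g_i-g_{i-1}),
\]
with $\W_{-1}=\W_0$ and $g_{-1}=0$. The triples $(U_1,U_2,U_3)$ are $(2\bar A,\bar A,I)$, $(2\bar A,\bar A,\bar A)$, $(2A,A^2,I)$ and $(2A,A^2,A)$. Replacing $A$ by $I$ reduces these recursions, and \eqref{eq:diff}, to $\W_{i+1}=\W_i-\mu g_i$. Since $A$ preserves locally constant vectors and averages, (P1) and (P2) follow. Along an eigenvector of $A$ with eigenvalue $\lambda<1$, each method is a linear recursion driven by the gradients. Its characteristic roots have modulus $\lambda$ or $\sqrt{(1+\lambda)/2}$, which gives (P3).
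\end{proof}

\section{Convergence Analysis}\label{sec:analysis}
A size-free rate requires that labels need not travel far.

\begin{assumption}[Local coverage]\label{as:cover}
For each agent $k$ and example $j$, some agent $\ell$ within $d$ hops of $k$ has $[P_\ell]_{jj}\ge\ua$.
\end{assumption}

Write $\Theta(w)\triangleq DF(w)DF(w)^\top$ and $\epsilon\triangleq\max_k\|r_{k,0}\|$.

\begin{assumption}[Over-parameterization]\label{as:over}
There are $\sigma,G,R>0$ such that $\mu G^2\le1/2$ and $\Theta(w_{k,0})\succeq\sigma^2I$ for all $k$. On the ball of radius $R$ around each $w_{k,0}$,
\[
\|DF(w)\|\le G,\qquad\|DF(w)-DF(w')\|\le\|w-w'\|/R .
\]
\end{assumption}

Our upper bounds need $\epsilon\le c_0R$, where $c_0$ is independent of $K$, $M$ and $R$. For a smooth network this holds near any solution with full-rank Jacobian. It is also the usual regime for wide networks, where $R$ grows with the width~\cite{liu}.

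\subsection{Size-Free Upper Bounds}
\begin{theorem}[Output diffusion]\label{thm:out}
Let Assumptions~\ref{as:graph}--\ref{as:over} hold. Suppose that balls of radius $i$ in the graph contain at most $V_i$ agents, where $\log V_i=o(i)$. There are $c_0,C>0$, depending only on $\ua,d,\sigma,G,\mu$ and $\{V_i\}$, such that for $\epsilon\le c_0R$ the iterates of \eqref{eq:out} satisfy $\|w_{k,i}-w_{k,0}\|\le C\epsilon$ and
\begin{equation}
e_i\le\frac G\sigma\,\rho^i\epsilon,\qquad\rho\triangleq1-\frac{\mu\sigma^2\ua^{d+1}}{2(d+1)} .
\end{equation}
The initial points may differ. The $P_k$ may vary with $i$, provided Assumption~\ref{as:cover} holds at every iteration.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:out}.
\end{proof}

For linear models, linear convergence of graph-penalized gradient descent under interpolation was shown in~\cite{mitra}. Theorem~\ref{thm:out} combines the usual tangent-kernel argument~\cite{liu} with a bound on how far each single agent moves.

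\begin{theorem}[Classical diffusion]\label{thm:diff}
Let Assumptions~\ref{as:graph}--\ref{as:over} hold with $w_{k,0}=w_0$ for all $k$. There are $c_0,C>0$, depending only on $\ua,d,n,\sigma,G,\mu$, such that for $\epsilon\le c_0R$ the iterates of \eqref{eq:diff} satisfy $\|w_{k,i}-w_0\|\le C\epsilon$ and
\begin{equation}
e_i\le\frac{C\epsilon}{i+1}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:diff}.
\end{proof}

The spectral gap enters neither the step-size nor the rate, although the risks are non-convex.

\subsection{Network Centroid and the $1/i$ Barrier}
In this subsection $F$ is any $C^1$ map. We consider a parameter-consensus method whose iterates stay in a compact convex set $\mathcal C$ that does not depend on $K$. Let $\Gamma\triangleq\max_{\mathcal C}\|DF\|$.

\begin{lemma}[Remaining error]\label{lem:tail}
For every $T$,
\begin{equation}
\dist(w_{c,T},\M\cap\mathcal C)\le\mu\Gamma\sum_{i\ge T}e_i .
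\end{equation}
\end{lemma}
\begin{proof}
We may assume that the sum is finite. Since $\|g_{k,i}\|\le\Gamma\|r_{k,i}\|$, (P2) shows that $w_{c,i}$ converges to some $w_\infty\in\mathcal C$ within the stated distance of $w_{c,T}$. By (P3) all agents converge to $w_\infty$. Finally, $e_i\to0$ gives $w_\infty\in\M$.
\end{proof}

Fix two diagonal matrices $P^0\ne P^1$ with entries in $[\ua,1]$. An agent that holds either one has all the labels. For $b\in\{0,1\}$, let $\omega^b_i$ be the iterates of gradient descent for $P^b$ from $w_0$, and let $\omega^b$ be their limit.

\begin{theorem}[Barrier]\label{thm:barrier}
Suppose that $\omega^0,\omega^1$ exist and lie in $\M$, and that for some $\theta\in(0,1)$
\begin{equation}\label{eq:B}
B\triangleq\dist\big((1-\theta)\omega^0+\theta\omega^1,\M\big)>0 .
\end{equation}
On a ring, give $P^1$ to $\lfloor\theta K\rfloor$ consecutive agents and $P^0$ to the rest. For every parameter-consensus method with iterates in $\mathcal C$ there is $c>0$ such that, for all large $K$,
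\begin{equation}\label{eq:barrier}
\sum_{i\ge cK}e_i\ge\frac{B}{2\mu\Gamma}.
\end{equation}
In particular, $\sum_i\sup_Ke_i=\infty$.
\end{theorem}
\begin{proof}
By (P1), at time $T$ all but at most $4\tau T$ agents are at $\omega^0_T$ or $\omega^1_T$, according to their data. Taking large rings shows that both points lie in $\mathcal C$. Hence
\[
\|w_{c,T}-(1-\theta)\omega^0_T-\theta\omega^1_T\|\le\frac{4\tau T+1}{K}\operatorname{diam}\mathcal C .
\]
Choose $c=B/(16\tau\operatorname{diam}\mathcal C)$ and $T=\lceil cK\rceil$. For large $K$ we get $\dist(w_{c,T},\M)\ge B/2$, and Lemma~\ref{lem:tail} gives \eqref{eq:barrier}. Thus the tails of $\sum_i\sup_Ke_i$ do not tend to zero.
\end{proof}

\subsection{Deep Networks}
Condition \eqref{eq:B} says that two models trained from the same initialization are not exactly linearly mode connected, a property studied empirically in~\cite{frankle}. Solution sets are known to be non-convex in general~\cite{liu}. That is not enough here, because $\M$ contains large affine subspaces and $\omega^0,\omega^1$ are specific points. We prove that \eqref{eq:B} nevertheless holds almost always.

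\begin{assumption}[Architecture]\label{as:arch}
The inputs are distinct and $n\ge2$. The network is $f(x;w)=\alpha^\top h^{(L-1)}$, where $w^{(L)}=\alpha$, $h^{(0)}=x$ and
\[
h^{(p)}=\tanh\big(W^{(p)}\col\{h^{(p-1)},1\}\big),\quad 1\le p<L,
\]
with $w^{(p)}$ listing the entries of $W^{(p)}$. There are at least two hidden layers, each with at least $n+2$ units.
\end{assumption}

Let $h_j(w)$ be the vector $h^{(L-1)}$ at input $x_j$, and call $h(w)\triangleq\col\{h_j(w)\}$ the \emph{features}.

\begin{lemma}[Lines preserve features]\label{lem:rigid}
Let Assumption~\ref{as:arch} hold. Almost every $w_0$ has a neighborhood $\mathcal U$ and an integer $q_0\ge2$ with the following property. If $w\in\mathcal U$ and $D^qF(w)[v,\dots,v]=0$ for $1\le q\le q_0$, then $h(w+tv)=h(w)$ for all $t\in\mathbb{R}$.
\end{lemma}

\begin{lemma}[Features depend on the data]\label{lem:feat}
Let Assumption~\ref{as:arch} hold. For almost every $w_0$ satisfying Assumption~\ref{as:over}, there are labels $y$ arbitrarily close to $F(w_0)$ for which $h(\omega^0)\ne h(\omega^1)$.
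\end{lemma}

The proofs are in Appendices~\ref{app:rigid} and~\ref{app:feat}. Exceptional null sets may depend on the architecture, the inputs, $\mu$, $P^0$ and $P^1$. From now on $c_0$ is the smaller of the constants in Theorems~\ref{thm:out} and~\ref{thm:diff} for rings.

\begin{theorem}[Generic failure of linear mode connectivity]\label{thm:generic}
Let Assumption~\ref{as:arch} hold. For almost every $w_0$ satisfying Assumption~\ref{as:over}, and almost every $y$ with $\|y-F(w_0)\|<c_0R$, the limits $\omega^0,\omega^1\in\M$ exist and \eqref{eq:B} holds for some $\theta$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:out} with one agent gives the limits, and $\|\omega^b-w_0\|\le C\|y-F(w_0)\|$. Its proof shows $\|DF(\omega^b)-DF(w_0)\|\le\sigma/8$, so $0\prec\mu\Theta(\omega^b)\preceq I/2$.

The limits are analytic in $y$. To see this, fix $y^\circ$ with limit $w^\circ$ and extend $F$ holomorphically near $w^\circ$. For complex $(w,y)$ near $(w^\circ,y^\circ)$, a gradient step contracts $\|\Theta(w^\circ)^{-1/2}(F(w)-y)\|$ by a fixed factor and moves $w$ by $O(\|F(w)-y\|)$. The iterates therefore converge uniformly on a smaller neighborhood, and their limit is holomorphic in $(w,y)$. The finitely many steps needed to reach this neighborhood are analytic in $y$.

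It follows that $\Phi(\theta,y)=F((1-\theta)\omega^0+\theta\omega^1)-y$ is analytic. By Lemma~\ref{lem:feat}, choose $y$ with $\omega^0\in\mathcal U$ and $h(\omega^0)\ne h(\omega^1)$. By Lemma~\ref{lem:rigid}, $\Phi(\theta,y)\ne0$ for some $\theta\in(0,1)$. For this $\theta$, the zeros of $\Phi(\theta,\cdot)$ in the ball form a null set. Since $\M$ is closed, \eqref{eq:B} holds outside it.
\end{proof}

Theorems~\ref{thm:out}--\ref{thm:generic} together give our main result.

\begin{corollary}[Separation]\label{cor:main}
Let $w_0$ and $y$ be as in Theorem~\ref{thm:generic}. Let $\hat e_i$ be the supremum of $e_i$ over all ring sizes and all assignments of $P^0$ and $P^1$ to the agents. Then:
\begin{enumerate}
\item output diffusion has $\hat e_i=O(\rho^i)$ with $\rho<1$;
\item diffusion has $\hat e_i=O(1/i)$;
\item every parameter-consensus method with uniformly bounded iterates has $\sum_i\hat e_i=\infty$, so none achieves $O(1/(i\log^2i))$.
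\end{enumerate}
\end{corollary}

\subsection{IID Data}
The instance in Theorem~\ref{thm:barrier} has two regions with different data. We now remove this difference. At each iteration, every agent on the ring draws an independent bit $b_{k,i}$, equal to one with probability $s$, and computes $g_{k,i}$ from the mini-batch weights $P^{b_{k,i}}$. All agents then have the same objective, as in the descent theorem of~\cite{drt}.

Call a method \emph{homogeneous} if, on rings, $w_{k,i}$ is a function of the bits $b_{k+m,t}$ with $|m|\le\tau i$ and $t<i$, and this function does not depend on $k$, $K$ or $s$. The methods of Lemma~\ref{lem:class} are homogeneous when all edges carry the same fixed weight.

\begin{theorem}[Polynomial barrier for IID data]\label{thm:iid}
Let Assumption~\ref{as:arch} hold. For almost every $w_0$ satisfying Assumption~\ref{as:over} there is $\gamma<\infty$ with the following property. No homogeneous parameter-consensus method keeps its iterates in one compact set and satisfies
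\begin{equation}\label{eq:iid}
\E\,e_i\le C\,e_0\,(1+i)^{-\gamma}
\end{equation}
with one constant $C$ for all $i$, all ring sizes, all $s\in[0,1]$ and all $y$ in a neighborhood of $F(w_0)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iid}.
\end{proof}

On the same problems, Theorem~\ref{thm:out} gives output diffusion a size-free linear rate for every realization of the bits.

\subsection{DRT Diffusion}
DRT diffusion need not satisfy (P2), so it requires its own argument. Consider a ring whose edges all carry the same base weight. By~\cite[Eqs.~(11)--(14)]{drt}, agent $k$ keeps a fixed self-weight $1-2a\in(0,1)$. In layer $p$ it divides the remaining $2a$ between its two neighbors $\ell$ in proportion to
\begin{equation}\label{eq:drt}
\frac{1}{\|\psi^{(p)}_\ell\|^2+\kappa}\prod_{p'\ne p}\bigg(1+\frac{\|\psi^{(p')}_k-\psi^{(p')}_\ell\|^2}{\|\psi^{(p')}_\ell\|^2+\kappa}\bigg).
\end{equation}
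We take $\kappa>0$ and evaluate the weights at the vectors being combined. Their ratio is clipped at a constant $N>1$, which has no effect near consensus.

\begin{theorem}[Rate of DRT diffusion]\label{thm:drt}
Let Assumption~\ref{as:arch} hold and $P_k=I$. For almost every $w^\star$ with $\mu\Theta(w^\star)\preceq I$, set $y=F(w^\star)$. For every large $K$ there are initial points $w_{k,0}\in\M$, arbitrarily close to $w^\star$, such that DRT diffusion satisfies
\[
c\,\lambda_2^{2i}\le e_i\le C\,\lambda_2^{2i}\quad\text{for all } i\ge1 .
\]
Here $\lambda_2=1-2a(1-\cos(2\pi/K))$, and $c,C>0$ depend on the instance but not on $i$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:drt}.
\end{proof}

Every agent starts with zero error, so output diffusion would not move. DRT diffusion creates an error that decays on a time scale of order $K^2$.

\section{Discussion}
The results support the proposal of~\cite{drt} in the case where it was observed to help, namely sparse graphs. They also show that the DRT surrogate does not retain the size-free linear rate of the output penalty.

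Several limits should be noted.
\begin{itemize}
\item We bound errors on the $n$ examples, including those whose labels an agent lacks. We do not bound the error on new inputs.
\item The constant $B$ is zero for linear models and may be small for very wide networks. The exponent $\gamma$ is not explicit.
\item Inequality \eqref{eq:barrier} bounds a sum. A method tuned to one target accuracy may spread this sum over more iterations by agreeing more slowly.
\item The lower bounds concern the iterates at which gradients are evaluated. Schemes that copy the model of a leader, or never seek agreement, fall outside Definition~\ref{def:pc}.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{sayed} A.~H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, 2014.
\bibitem{extra} W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, 2015.
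\bibitem{exact} K.~Yuan, B.~Ying, X.~Zhao, and A.~H. Sayed, ``Exact diffusion for distributed optimization and learning, Part I,'' \emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{next} P.~Di~Lorenzo and G.~Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2016.
\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, 2017.
\bibitem{drt} M.~Li, A.~Fainman, and S.~Vlaski, ``Deep-relative-trust-based diffusion for decentralized deep learning,'' arXiv:2501.03162, 2025.
\bibitem{bernstein} J.~Bernstein, A.~Vahdat, Y.~Yue, and M.-Y. Liu, ``On the distance between two neural networks and the stability of learning,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{anil} R.~Anil \emph{et al.}, ``Large scale distributed neural network training through online distillation,'' in \emph{Proc. ICLR}, 2018.
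\bibitem{bistritz} I.~Bistritz, A.~Mann, and N.~Bambos, ``Distributed distillation for on-device learning,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{taya} A.~Taya, T.~Nishio, M.~Morikura, and K.~Yamamoto, ``Decentralized and model-free federated learning: Consensus-based distillation in function space,'' arXiv:2104.00352, 2021.
\bibitem{vogels} T.~Vogels, H.~Hendrikx, and M.~Jaggi, ``Beyond spectral gap (extended): The role of the topology in decentralized learning,'' arXiv:2301.02151, 2023.
\bibitem{takezawa} Y.~Takezawa, A.~Koloskova, and S.~U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{wu} T.~Wu, Z.~Li, and Y.~Sun, ``The effectiveness of local updates for decentralized learning under data heterogeneity,'' arXiv:2403.15654, 2024.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
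\bibitem{lu} Y.~Lu and C.~De~Sa, ``Optimal complexity in decentralized training,'' in \emph{Proc. ICML}, 2021.
\bibitem{liu} C.~Liu, L.~Zhu, and M.~Belkin, ``Loss landscapes and optimization in over-parameterized non-linear systems and neural networks,'' \emph{Appl. Comput. Harmon. Anal.}, 2022.
\bibitem{mitra} P.~P. Mitra, ``Fast convergence for stochastic and distributed gradient descent in the interpolation limit,'' arXiv:1803.02922, 2018.
\bibitem{frankle} J.~Frankle, G.~K. Dziugaite, D.~M. Roy, and M.~Carbin, ``Linear mode connectivity and the lottery ticket hypothesis,'' in \emph{Proc. ICML}, 2020.
\bibitem{koch} H.~Koch and D.~Tataru, ``Well-posedness for the Navier--Stokes equations,'' \emph{Adv. Math.}, 2001.
\bibitem{sussmann} H.~J. Sussmann, ``Uniqueness of the weights for minimal feedforward nets with a given input-output map,'' \emph{Neural Networks}, 1992.
\bibitem{grauert} H.~Grauert and R.~Remmert, \emph{Coherent Analytic Sheaves}. Springer, 1984.
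\bibitem{nguyen} Q.~Nguyen and M.~Hein, ``The loss surface of deep and wide neural networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{russo} L.~Russo, ``On the critical percolation probabilities,'' \emph{Z. Wahrsch. Verw. Gebiete}, 1981.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:out}}\label{app:out}
Replacing $F(w)$ and $y$ by $F(Rw)/R$ and $y/R$ only rescales the iterates. We therefore take $R=1$, here and in Appendix~\ref{app:diff}.

Let $\mathcal B=\operatorname{diag}\{P_k\}+(I-A)\otimes I_n$, so that $\mathcal B\preceq2I$. We first show that
\begin{equation}\label{eq:nu}
\mathcal B\succeq\nu I,\qquad\nu\triangleq\ua^{d+1}/(d+1).
\end{equation}
Fix an example $j$ and $\xi\in\mathbb{R}^K$. Join each agent $k$ by a path of length at most $d$ to an agent $\ell(k)$ given by Assumption~\ref{as:cover}. By Cauchy--Schwarz,
\[
\xi_k^2\le(d+1)\Big(\xi_{\ell(k)}^2+\sum_{\{m,m'\}\in\text{path}}(\xi_m-\xi_{m'})^2\Big).
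\]
A ball of radius $d$ has at most $\ua^{-d}$ agents, so each node or edge is used at most $\ua^{-d}$ times. Summing over $k$ gives $\nu\|\xi\|^2\le\sum_k[P_k]_{jj}\xi_k^2+\xi^\top(I-A)\xi$, which is \eqref{eq:nu}.

Stack the residuals in $r_t$. Then \eqref{eq:out} reads
\[
w_{k,t+1}=w_{k,t}-\mu DF(w_{k,t})^\top[\mathcal Br_t]_k .
\]
Put $\delta=\min\{1,\nu\sigma^3/(8G^2)\}$, so that $\delta\le\sigma/8$. Suppose that $\|w_{k,t}-w_{k,0}\|\le\delta$ for all $k$ and $t\le i$. Let $\Theta=\operatorname{diag}\{\Theta(w_{k,0})\}$. Integrating $DF$ along each step gives, for $t<i$,
\[
r_{t+1}=r_t-\mu(\Theta+E_t)\mathcal Br_t ,
\]
where $E_t$ is block diagonal and $\|E_t\|\le2G\delta$. Thus $z_t=\Theta^{-1/2}r_t$ satisfies $z_{t+1}=\mathcal T_tz_t$, with
\[
\mathcal T_t=I-\mu\Theta^{1/2}\mathcal B\Theta^{1/2}-\mu\Theta^{-1/2}E_t\mathcal B\Theta^{1/2}.
\]
We have $\|\mathcal T_t\|\le1-\mu\nu\sigma^2+4\mu G^2\delta/\sigma\le\rho$. This also holds if $\mathcal B$ depends on $t$.

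Each $\mathcal T_t$ couples only neighbors. Regarding these matrices as fixed, block $k$ of $\mathcal T_{t-1}\cdots\mathcal T_0z_0$ does not change if $z_0$ is set to zero outside the ball of radius $t$ around $k$. Hence $\|r_{k,t}\|\le(G/\sigma)\sqrt{V_t}\,\rho^t\epsilon$ for $t\le i$. Since $\|[\mathcal Br_t]_k\|\le3\max_\ell\|r_{\ell,t}\|$,
\[
\|w_{k,i+1}-w_{k,0}\|\le\frac{3\mu G^2}{\sigma}\,\epsilon\sum_{t\ge0}\sqrt{V_t}\,\rho^t\triangleq C\epsilon .
\]
The series converges, and $c_0=\delta/C$ closes the induction. Finally, $e_i\le\|r_i\|/\sqrt K\le(G/\sigma)\rho^i\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:diff}}\label{app:diff}
Constants $C$ depend only on the quantities in the statement. Inequalities between vectors or matrices indexed by agents are entrywise, and $\langle\cdot\rangle$ is the average over agents. Let $\Theta=\Theta(w_0)$ and $S_\ell=\Theta^{1/2}P_\ell\Theta^{1/2}$, so that $0\preceq\mu S_\ell\preceq I/2$.

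\emph{Step 1: the linear part.} Let $\mathcal T$ have $(k,\ell)$ block $a_{\ell k}(I-\mu S_\ell)$. Let $Z_t$ be the $K\times K$ matrix of the norms of the blocks of $\mathcal T^t$. Then $Z_1\le A$ and $Z_{t+t'}\le Z_tZ_{t'}$.

Put $q=2nd+1$. By Assumption~\ref{as:cover} and the self-loops, each agent $k$ starts a closed walk $k,k_1,\dots,k_q=k$ with $\sum_tS_{k_t}\succeq\ua\sigma^2I$. The product $\prod_t(I-\mu S_{k_t})$ has norm below one, since a vector whose length it preserves lies in the kernel of every $S_{k_t}$. Such tuples of matrices form a compact set, so the norm is uniformly below one. The walk has weight at least $\ua^q$. Expanding $\mathcal T^q$ over walks gives, for a constant $\eta\in(0,1)$,
\[
Z_q\le Q\triangleq A^q-\eta I .
\]
The matrix $Q$ is nonnegative, commutes with $A$, and has row and column sums $1-\eta$. With $m_0=\lfloor i/q\rfloor$, a telescoping sum yields
\begin{align}
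\sum_{t=0}^iA^{i-t}Z_t&\le q\sum_{m=0}^{m_0}A^{i-qm}Q^m\notag\\
&=\frac q\eta A^{i-qm_0}\big(A^{q(m_0+1)}-Q^{m_0+1}\big)\notag\\
&\le\frac q\eta A^{i+q}.\label{eq:kernel}
\end{align}

\emph{Step 2: every agent stays near $w_0$.} Let $z_{k,t}=\Theta^{-1/2}r_{k,t}$. Define vectors $\zeta_t,u_t,v_t\in\mathbb{R}^K$ by
\begin{gather*}
\zeta_{k,t}=\|z_{k,t}\|,\qquad u_{k,t}=\|w_{k,t}-w_0\|^2,\\
v_{k,t}=\textstyle\sum_\ell a_{\ell k}\|\psi_{\ell,t+1}-w_{k,t+1}\|^2 .
\end{gather*}
Let $\delta\ge\epsilon$ be small, and suppose that $u_{k,t}\le\delta^2$ for all $k$ and $t\le i$. Then $\|r_{k,t}\|$ and $\|\psi_{k,t+1}-w_0\|$ are at most $C\delta$. A gradient step increases the squared distance to $w_0$ by at most $C\delta\zeta_{k,t}$. The variance identity for the combination step therefore gives
\begin{equation}\label{eq:u}
u_{t+1}+v_t\le Au_t+C\delta A\zeta_t .
\end{equation}
Taylor expansion gives
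\begin{align*}
F(\psi_{\ell,t+1})-y&=(I-\mu\Theta P_\ell)r_{\ell,t}+O(\delta\zeta_{\ell,t}),\\
F(w_{k,t+1})&=\textstyle\sum_\ell a_{\ell k}F(\psi_{\ell,t+1})+O(v_{k,t}).
\end{align*}
So $z_{t+1}-\mathcal Tz_t$ has block norms at most $C(\delta A\zeta_t+v_t)$, and
\begin{equation}\label{eq:zeta}
\zeta_t\le Z_t\zeta_0+C\sum_{t'<t}Z_{t-1-t'}(\delta A\zeta_{t'}+v_{t'}).
\end{equation}

For a nonnegative sequence $x_t\in\mathbb{R}^K$ define
\[
\|x\|_*=\max_{i'\le i}\Big\|\sum_{t\le i'}A^{i'-t}x_t\Big\|_\infty .
\]
This is a random-walk analogue of the Carleson-type norms used for parabolic equations~\cite{koch}. Iterating \eqref{eq:u} from $u_0=0$ gives
\[
\max\{\|u_{i+1}\|_\infty,\|v\|_*\}\le C\delta\|\zeta\|_* .
\]
Inserting \eqref{eq:zeta} into the definition and using \eqref{eq:kernel} gives
\[
\|\zeta\|_*\le C\big(\epsilon+\delta\|\zeta\|_*+\|v\|_*\big).
\]
For $\delta$ below a constant threshold, these imply $\|\zeta\|_*\le C\epsilon$ and $\|u_{i+1}\|_\infty\le C_1\delta\epsilon$, where $C_1\ge1$ does not depend on $\delta$. Take $\delta=C_1\epsilon$ and $c_0$ small. Then $\|u_{i+1}\|_\infty\le\delta^2$, and the induction closes. Since $A$ preserves averages,
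\begin{equation}\label{eq:sums}
\sum_{t\ge0}\langle\zeta_t\rangle\le C\epsilon,\qquad\sum_{t\ge0}\langle v_t\rangle\le C\epsilon^2 .
\end{equation}

\emph{Step 3: the rate.} Recursion \eqref{eq:diff} is the proximal gradient method, with unit step, for
\[
\mathcal E(\W)=\tfrac12\W^\top\big((A^{-1}-I)\otimes I\big)\W+\mu\textstyle\sum_kJ_k(w_k),
\]
where the proximal step acts on the convex quadratic term. For small $c_0$, each $\nabla J_k$ is $2G^2$-Lipschitz on the ball of radius $\delta$. As $2\mu G^2\le1$, the sequence $\mathcal E_t=\mathcal E(\W_t)/K$ is non-increasing.

As quadratic forms in the stacked $\psi_{k,t+1}$, the first term of $\mathcal E(\W_{t+1})$ has matrix $\frac12(A-A^2)$, and $\sum_kv_{k,t}$ has matrix $I-A^2$. The spectrum of $A$ lies in $[\ua,1]$, so
\[
\tfrac{\ua}{4}\langle v_t\rangle\le\mathcal E_{t+1}\le\tfrac14\langle v_t\rangle+C\epsilon\langle\zeta_{t+1}\rangle .
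\]
By \eqref{eq:sums}, $\sum_t\mathcal E_{t+1}\le C\epsilon^2$. Monotonicity then gives $\langle v_t\rangle\le C\epsilon^2/(t+1)$.

The column sums of $Z_t$ are at most $C\varrho^t$, with $\varrho=(1-\eta)^{1/q}$. Averaging \eqref{eq:zeta} yields
\[
\langle\zeta_i\rangle\le C\varrho^i\epsilon+C\sum_{t<i}\varrho^{i-1-t}\Big(\epsilon\langle\zeta_t\rangle+\frac{\epsilon^2}{t+1}\Big).
\]
Moreover $\sum_{t<i}\varrho^{i-1-t}/(t+1)\le C/(i+1)$. So $X_i=\max_{t\le i}(t+1)\langle\zeta_t\rangle$ satisfies $X_i\le C\epsilon+C\epsilon X_i$. For small $c_0$ this gives $X_i\le C\epsilon$, and $e_i\le G\langle\zeta_i\rangle$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
We use saturation at infinity, an idea familiar from identifiability results for tanh networks~\cite{sussmann}. A \emph{clamping} selects a nonempty set of hidden units and fixes the value of each at $+1$ or $-1$. Let $\mathcal G$ be the set of $w$ for which every clamping changes $f(x_j;w)$ for every $j$.

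The set $\mathcal G$ is open and has full measure. There are finitely many clampings, and the change caused by each is analytic in $w$, so it suffices to show that no change is identically zero. Pick a clamped unit in the deepest layer that has one. Set the weights along one path from this unit to the output to one, and all other parameters to zero. The unclamped output is then zero, and the clamped output is not.

Now let $w\in\mathcal G$ and suppose that $F(w+tv)$ is constant in $t$. Fix an input $x_j$. We claim that each layer $h^{(p)}$ converges exponentially fast to some $\bar h^{(p)}$ as $t\to+\infty$. If this holds for layer $p-1$, the argument of $\tanh$ at a unit of layer $p$ is $\beta_0+\beta_1t$ plus an exponentially small remainder. Here $\beta_0$ is the argument computed from $\bar h^{(p-1)}$ with the weights $w$. The unit converges exponentially to $\operatorname{sign}\beta_1$ if $\beta_1\ne0$, and to $\tanh\beta_0$ otherwise. This proves the claim.

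The $\bar h^{(p)}$ are thus the activations of the network $w$ when the units with $\beta_1\ne0$ are clamped. Along the line the output is
\[
\alpha^\top\bar h^{(L-1)}+t\,(v^{(L)})^\top\bar h^{(L-1)}+o(1).
\]
It is constant, so $\alpha^\top\bar h^{(L-1)}=f(x_j;w)$. Since $w\in\mathcal G$, no unit is clamped, and every $\beta_1$ is zero. The first layer has no remainder, so it is constant in $t$. Then the second layer has no remainder either, and so on. Hence $h(w+tv)$ is constant.

It remains to find $q_0$. Let $w_0\in\mathcal G$, and extend $F$ holomorphically near $w_0$. A decreasing sequence of complex analytic subsets of an open set is stationary on every compact subset~\cite{grauert}. Apply this to the sets
\[
\{(w,v):D^qF(w)[v,\dots,v]=0\text{ for }1\le q\le q'\},\quad q'\ge1,
\]
on the product of a small closed ball around $w_0$ and the closed unit ball. By homogeneity in $v$, there is $q_0\ge2$ such that, for $w$ near $w_0$, vanishing up to order $q_0$ implies vanishing at all orders. The real analytic function $t\mapsto F(w+tv)$ is then constant. Take $\mathcal U$ inside this ball and inside $\mathcal G$. \qed

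\section{Proof of Lemma~\ref{lem:feat}}\label{app:feat}
Write $w=(\alpha,\vartheta)$, where $\vartheta$ collects the hidden layers. Let $\Lambda_j=\partial h_j/\partial\vartheta$, and let $\phi_j=\col\{h^{(L-2)},1\}$ at input $x_j$.

For almost every $\vartheta$, the vectors $\phi_1,\dots,\phi_n$ are linearly independent, and so are $h_1,\dots,h_n$. This is standard~\cite{nguyen}, and by analyticity one example suffices. If the $n$ inputs of a layer are distinct, order them along a direction that separates them. Give unit $m\le n$ a steep threshold just below the $m$-th input. The activations approach the nonsingular matrix with entries $+1$ for $j\ge m$ and $-1$ for $j<m$. Repeat this layer by layer.

\emph{Step 1: second-order expansion.} Let $D=DF(w_0)$ and $\Theta=DD^\top$. Let $\Pi=I-D^\top\Theta^{-1}D$, and let $\nabla F_j$ and $H_j$ be the gradient and Hessian of $F_j$ at $w_0$. Take $y=F(w_0)+t\,\Theta\beta$ with $\beta\in\mathbb{R}^n$ and $t$ small. For $P\in\{P^0,P^1\}$ put $\beta_i=(I-\mu P\Theta)^i\beta$.

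By Theorem~\ref{thm:out}, gradient descent for $P$ has $w_i-w_0=O(t)$ and $r_i=O(t\rho^i)$. Hence $r_{i+1}=(I-\mu\Theta P)r_i+O(t^2\rho^i)$, and $r_i=-t\,\Theta\beta_i+O(t^2i\rho^i)$. It follows that
\begin{align*}
w_{i+1}-w_i&=DF(w_i)^\top\big[t(\beta_i-\beta_{i+1})+O(t^2i\rho^i)\big],\\
w_i-w_0&=tD^\top(\beta-\beta_i)+O(t^2).
\end{align*}
Also $\Pi\nabla F_j(w_i)=\Pi H_j(w_i-w_0)+O(t^2)$. Summing over $i$,
\[
\Pi(w_\infty-w_0)=t^2\sum_{j,j'}[\beta\beta^\top-X_P]_{jj'}\Pi H_j\nabla F_{j'}+O(t^3),
\]
where $X_P\triangleq\mu P\Theta\sum_i\beta_i\beta_i^\top$.

The first-order term of $w_\infty$ does not depend on $P$, so $\omega^1-\omega^0=O(t^2)$. Then $F(\omega^1)=F(\omega^0)$ gives $D(\omega^1-\omega^0)=O(t^3)$. With $X=X_{P^0}-X_{P^1}$ we obtain
\begin{equation}\label{eq:v}
\omega^1-\omega^0=t^2v+O(t^3),\quad v\triangleq\sum_{j,j'}X_{jj'}\Pi H_j\nabla F_{j'}.
\end{equation}
It suffices to find $\beta$ such that $Dh(w_0)v\ne0$ for almost every $w_0$ in $\Omega\triangleq\{w:0\prec\mu\Theta(w)\prec I\}$.

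\emph{Step 2: reduction to one point.} On $\Omega$, the matrix $\sum_i\beta_i\beta_i^\top$ is the unique solution $\Sigma$ of
\[
\Sigma-(I-\mu P\Theta)\Sigma(I-\mu P\Theta)^\top=\beta\beta^\top .
\]
By Cramer's rule it is rational in $\Theta$. For fixed $\beta$, the vector $Dh(w_0)v$ is therefore a quotient of functions analytic on all of $\mathbb{R}^M$, with a scalar denominator that has no zero in $\Omega$. It is enough to find one $w_0\in\Omega$ and one $\beta$ at which it is nonzero.

\emph{Step 3: a point with $\alpha=0$.} Take $\alpha=0$ and a small $\vartheta$ with the independence properties above. Then $\Theta=[h_j^\top h_{j'}]$, so $w_0\in\Omega$. Here $\nabla F_{j'}=(h_{j'},0)$ and $H_j\nabla F_{j'}=(0,\Lambda_j^\top h_{j'})\in\ker D$. Thus $v=(0,u)$ with $u=\sum_{j,j'}X_{jj'}\Lambda_j^\top h_{j'}$.

Suppose that $Dh(w_0)v=0$ for every $\beta$. Then $\Lambda_ju=0$ for all $j$, and
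\[
\|u\|^2=\textstyle\sum_{j,j'}X_{jj'}h_{j'}^\top\Lambda_ju=0 .
\]
The block of $u$ for the incoming weights of unit $m$ in the last hidden layer is
\[
\textstyle\sum_j(1-h_{j,m}^2)\big(\sum_{j'}X_{jj'}h_{j',m}\big)\phi_j .
\]
Independence of the $\phi_j$ gives $\sum_{j'}X_{jj'}h_{j'}=0$ for each $j$. Independence of the $h_{j'}$ then gives $X=0$, for every $\beta$.

Sum $X_P$ over the columns $\beta$ of $\Theta^{-1/2}$. With $S=\Theta^{1/2}P\Theta^{1/2}$,
\[
\Theta^{1/2}\Big(\sum_\beta X_P\Big)\Theta^{1/2}=\mu S\sum_{i\ge0}(I-\mu S)^{2i}=(2I-\mu S)^{-1}.
\]
This matrix determines $P$. So $P^0=P^1$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}
Let $w_0$ satisfy Lemmas~\ref{lem:rigid} and~\ref{lem:feat}, and set $\gamma=q_0+2\ge4$. Suppose that a method satisfies \eqref{eq:iid} with iterates in a compact set $\mathcal C$, which we may take to be convex. We show that $h(\omega^0)=h(\omega^1)$ for all $y$ near $F(w_0)$, contradicting Lemma~\ref{lem:feat}.

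\emph{Step 1: a curve from $\omega^0$ to $\omega^1$.} Homogeneity defines the iterates on the infinite line $\mathbb{Z}$ as well. By rotation invariance and \eqref{eq:iid}, on every ring and on $\mathbb{Z}$,
\begin{equation}\label{eq:gdecay}
\E\|g_{k,i}\|\le\Gamma Ce_0(1+i)^{-\gamma}.
\end{equation}
On $\mathbb{Z}$, define $\omega(s)=w_0-\mu\sum_i\E\,g_{0,i}$. Each term is a polynomial in $s$ and the series converges uniformly, so $\omega$ is continuous on $[0,1]$. By (P1), $\omega(0)=\omega^0$ and $\omega(1)=\omega^1$. By \eqref{eq:gdecay}, the whole curve lies in $\mathcal U$ once $e_0=\|y-F(w_0)\|$ is small.

Fix $s\in(0,1)$. For a function $\varphi$ of the bits, let $\Delta_{k,t}\varphi$ be its value at $b_{k,t}=1$ minus its value at $b_{k,t}=0$. Then
\begin{equation}\label{eq:flip}
\E\|\Delta_{k,t}\varphi\|\le\E\|\varphi\|/\min\{s,1-s\}.
\end{equation}
If $\varphi$ depends on finitely many bits, Russo's formula~\cite{russo} states that $\frac{d}{ds}\E\varphi=\sum_{k,t}\E\Delta_{k,t}\varphi$. The gradient $g_{0,i}$ depends on $O((1+i)^2)$ bits, and $\gamma\ge4$. So the differentiated series converges locally uniformly on $(0,1)$. By translation invariance,
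\begin{equation}\label{eq:russo}
\omega'(s)=\sum_{t\ge0}\E Y_t,\qquad Y_t\triangleq-\mu\sum_{i\ge t}\sum_{k\in\mathbb{Z}}\Delta_{0,t}\,g_{k,i}.
\end{equation}
All these sums converge absolutely in $L^1$.

\emph{Step 2: flipping distant bits.} Fix $1\le q\le q_0$ and times $t_1,\dots,t_q$. For large $T$, take the ring with $K=q(4\tau T+1)$ and equally spaced agents $k_1,\dots,k_q$. Put $\Delta_m=\Delta_{k_m,t_m}$ and $Y^T_m=K\Delta_mw_{c,T}$.

The vector $Y^T_m$ depends only on bits within $2\tau T$ hops of $k_m$. These windows are disjoint, so the $Y^T_m$ are independent. By (P2), $Y^T_m$ has the law of the series for $Y_{t_m}$ truncated to $i<T$. No $w_{k,T}$ depends on two of the selected bits, and therefore
\[
w_{c,T}=w^\circ+\frac1K\sum_{m=1}^qb_{k_m,t_m}Y^T_m ,
\]
where $w^\circ$ and the $Y^T_m$ do not involve the selected bits. The fundamental theorem of calculus gives
\begin{multline}\label{eq:mixed}
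K^q\Delta_1\cdots\Delta_qF(w_{c,T})\\
=\int_{[0,1]^q}\!\!D^qF\Big(w^\circ+\frac1K\sum_m\theta_mY^T_m\Big)[Y^T_1,\dots,Y^T_q]\,d\theta .
\end{multline}

Take expectations and let $T\to\infty$. Lemma~\ref{lem:tail} holds for each realization of the bits, so
\[
\E\|F(w_{c,T})-y\|\le\mu\Gamma^2\sum_{i\ge T}\E\,e_i=O(T^{1-\gamma}).
\]
By \eqref{eq:flip}, the left side of \eqref{eq:mixed} has expectation $O(T^{q+1-\gamma})$, which tends to zero.

For the right side, fix $i$. The $g_{k,i}$ are bounded and have a finite range of dependence in $k$, so their average converges in $L^1$ to $\E\,g_{0,i}$. With (P2) and \eqref{eq:gdecay}, this gives $w_{c,T}\to\omega(s)$ in $L^1$. Also $Y^T_m/K\to0$ in $L^1$. The argument of $D^qF$ thus converges to $\omega(s)$ in probability, uniformly in $\theta$. It lies in $\mathcal C$ by convexity. The product $\prod_m\|Y^T_m\|$ is uniformly integrable, since its factors are independent and each is stochastically dominated by a fixed integrable variable. Hence
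\[
D^qF(\omega(s))[\E Y_{t_1},\dots,\E Y_{t_q}]=0 .
\]

\emph{Step 3: conclusion.} Summing over $t_1,\dots,t_q$ and using \eqref{eq:russo},
\[
D^qF(\omega(s))[\omega'(s),\dots,\omega'(s)]=0,\qquad1\le q\le q_0 .
\]
By Lemma~\ref{lem:rigid}, $Dh(\omega(s))\,\omega'(s)=0$ on $(0,1)$. Continuity at the endpoints gives $h(\omega^0)=h(\omega^1)$. \qed

\section{Proof of Theorem~\ref{thm:drt}}\label{app:drt}
We use the notation of Appendix~\ref{app:feat}. For almost every $w^\star$, the vectors $h_1,\dots,h_n,\alpha$ are linearly independent, and so are $\phi_1,\dots,\phi_n$. In particular $\Theta\triangleq\Theta(w^\star)\succ0$.

\emph{Step 1: a curved direction.} Let $\mathcal V$ be the space of $v\in\ker DF(w^\star)$ with $v^{(p)}\perp w^{\star(p)}$ for all $p$. We find $v\in\mathcal V$ with $D^2F(w^\star)[v,v]\ne0$.

The last hidden layer has at least $n+2$ units, so some $\alpha_1\ne0$ is orthogonal to $h_1,\dots,h_n,\alpha$. Then $v_1=(\alpha_1,0)\in\mathcal V$. Pick a unit $m$ with $\alpha_{1,m}\ne0$. Let $u$ change only the incoming weights of this unit, by a vector $u_m$ that is orthogonal to those weights but not to some $\phi_j$. This is possible because $n\ge2$. By independence, there is $\alpha_2\perp\alpha$ with $\alpha_2^\top h_{j'}=-\alpha^\top\Lambda_{j'}u$ for all $j'$. Then $v_2=(\alpha_2,u)\in\mathcal V$ and
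\[
D^2F_j(w^\star)[v_1,v_2]=\alpha_{1,m}(1-h_{j,m}^2)\,u_m^\top\phi_j\ne0 .
\]
Polarization gives the required $v$.

\emph{Step 2: the trajectory.} Let $A$ be the ring matrix with neighbor weights $a$, and let $\xi_k=\cos(2\pi k/K)$. Then $A\xi=\lambda\xi$ with $\lambda=\lambda_2$. For large $K$, $\lambda$ is the norm of $A$ on vectors of zero mean, and $\lambda^2>\varrho\triangleq1-\mu\lambda_{\min}(\Theta)/2$. By the implicit function theorem, for small $t>0$ we can choose
\[
w_{k,0}=w^\star+t\,\xi_kv+O(t^2)\in\M .
\]
Below, implied constants may depend on $K$, but not on $t$ or $i$.

Stack the deviations $w_{k,i}-w_{c,i}$ in $\mathcal D_i$. Near $w^\star$, the DRT weights differ from those of $A$ by $O(\|\mathcal D_i\|+\|r_i\|)$, and both sets of weights sum to one. The combination step therefore differs from that of \eqref{eq:diff} by $O((\|\mathcal D_i\|+\|r_i\|)^2)$. On a small neighborhood of $w^\star$, Taylor expansion gives
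\begin{align*}
\|r_{i+1}\|&\le\varrho\|r_i\|+O(\|\mathcal D_i\|^2),\\
\mathcal D_{i+1}&=A\mathcal D_i+O(\|\mathcal D_i\|^2+\|r_i\|),\\
w_{c,i+1}&=w_{c,i}+O(\|\mathcal D_i\|^2+\|r_i\|).
\end{align*}
Suppose that $\|\mathcal D_{i'}\|\le2t\lambda^{i'}\|\xi\|\|v\|$ and $\|w_{c,i'}-w^\star\|\le t$ for all $i'<i$. Since $r_0=0$ and $\varrho<\lambda^2$, summing geometric series gives
\begin{equation}\label{eq:traj}
\begin{gathered}
r_i=O(t^2\lambda^{2i}),\qquad w_{c,i}=w^\star+O(t^2),\\
\mathcal D_i=t\lambda^i\big(\xi\otimes v+O(t)\big).
\end{gathered}
\end{equation}
For small $t$ the hypothesis then holds at time $i$, so \eqref{eq:traj} holds for all $i$. This proves the upper bound.

\emph{Step 3: the lower bound.} By \eqref{eq:traj} and $v^{(p)}\perp w^{\star(p)}$,
\[
\|\psi^{(p)}_{k+1,i+1}\|^2-\|\psi^{(p)}_{k-1,i+1}\|^2=O(t^2\lambda^i).
\]
By \eqref{eq:drt}, the neighbor weights are $a+O(t^2\lambda^i)$. Hence $w_{k,i+1}=\sum_\ell a_{\ell k}\psi_{\ell,i+1}+O(t^3\lambda^{2i})$. Expand $F$ to second order and average over $k$, using
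\[
\frac1K\sum_{k,\ell}a_{\ell k}(\xi_\ell-\lambda\xi_k)^2=\frac{1-\lambda^2}{2}.
\]
The mean residual $\bar r_i=\frac1K\sum_kr_{k,i}$ then satisfies
\[
\bar r_{i+1}=(I-\mu\Theta)\bar r_i-t^2\lambda^{2i}\big(\chi+O(t)\big),
\]
where $\chi=\frac14(1-\lambda^2)D^2F(w^\star)[v,v]\ne0$. We have $\bar r_0=0$ and $0\preceq I-\mu\Theta\preceq\varrho I$. Unrolling the recursion gives, for $i\ge1$,
\[
-\chi^\top\bar r_i\ge t^2\lambda^{2i-2}\big(\|\chi\|^2-O(t)\big).
\]
Since $e_i\ge\|\bar r_i\|$, the lower bound follows for small $t$. \qed

\end{document}
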